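# POLYHEDRAL SURROGATES FOR CONVEX GAUSSIAN RARE-EVENT SETS CAN REQUIRE EXPONENTIALLY MANY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many linear constraints are needed to estimate the standard normal probability $p$ of a convex set in $\mathbb R^n$ by sampling conditionally on a polyhedron. Suppose first that the polyhedron must contain the target set and that half of the samples must hit it. For $n\ge3$ and $p\le1/16$, we show that the worst-case number is $(n\min\{\log(1/p),n\})^{(n-1)/4}$, up to a factor $e^{O(n)}$. Our main result shows that accepting bias does not remove the exponential growth. There is an absolute constant $c>0$ such that, whenever $e^{-cn}\le p\le c$, some convex set of probability $p$ has the following property: every polyhedron with at most $e^{cn}$ constraints either misses more than a third of its probability or has hit rate at most $p^c$. Consequently, approximating a convex set to a small constant Gaussian error can require $e^{\Omega(n)}$ halfspaces, which improves the known lower bound $e^{\Omega(\sqrt n)}$.

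## 1 INTRODUCTION

In this paper, we study the use of polyhedra as surrogates for convex rare-event sets under the normal distribution. Ahn and Zheng (2023) linearize the constraints of a convex target set at its point of minimum norm. They then sample from an approximation of the normal distribution conditioned on the resulting polyhedron, with the aim of placing most samples in the target set. For a fixed set satisfying their regularity conditions, they prove that the relative error stays bounded as the set is scaled away from the origin.

That guarantee does not quantify the effect of the dimension, although one of their applications has 250 variables. If too many samples miss the target, the obvious remedy is to add constraints to the polyhedron. We ask how many are needed. There are two versions of this question. The polyhedron may be required to contain the target set, which keeps the estimator unbiased, or it may cut into the target set at the price of some bias.

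The closest earlier work concerns absolute error. De et al. (2023) show that every convex set in $\mathbb R^n$ can be approximated to Gaussian error $\varepsilon$ by $(n/\varepsilon)^{O(n)}$ halfspaces. For a set of probability $p$, one needs $\varepsilon$ of order $p$, so this bound deteriorates with rarity. Their relative-error refinement concerns sets of probability close to one. They also show that $e^{\Theta(\sqrt n)}$ halfspaces are necessary and sufficient for the ball of radius $\sqrt n$ at small constant error, using a construction related to Nazarov (2003). Gorodzha et al. (2026) record the gap between exponential growth in $\sqrt n$ and in $n$ as unresolved. Dimension-free bounds are available when all constraints lie at a bounded distance from the origin (De et al. 2024; Nadimpalli 2026). Related questions have been studied for the Hausdorff distance (Dudley 1974; Bronshtein and Ivanov 1975) and for Lebesgue measure (Ludwig et al. 2006).

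We make two contributions. For circumscribed polyhedra, Theorem 1 gives upper and lower bounds on the number of constraints in terms of the dimension, the rarity, and the relative variance. On their common range, the bounds match up to a factor $e^{O(n)}$. The upper bound builds on Naszódi et al. (2020), requires no smoothness, and stays bounded as $p\to0$.

The main contribution, Theorem 2, concerns polyhedra in arbitrary position. For an absolute constant $c>0$ and every $p\in[e^{-cn},c]$, we construct a convex set of probability $p$ on which any polyhedron with at most $e^{cn}$ constraints gives relative bias above $1/3$ or relative variance at least $p^{-c}-1$. Taking $p$ constant resolves the gap above, up to a logarithmic factor in the exponent.

The construction uses the fact that parallel cross sections of a polyhedron all have the same constraint normals, whereas the cross sections of a convex set can be ellipsoids whose axes rotate. As in the lemma of Johnson and Lindenstrauss (1984), a typical one of these ellipsoids is almost round on every plane spanned by two of $e^{cn}$ given normals. We prove a comparison inequality, in the spirit of Slepian (1962), which shows that the polyhedron is then unable to exploit the shape of the ellipsoid.

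Our lower bounds concern sampling conditionally on one polyhedron. They do not apply to samplers adapted to the curvature of the boundary (Li et al. 2026; Wang et al. 2026) or to Markov chain methods (Lovász and Vempala 2006).

Section 2 sets up the problem, and Section 3 treats circumscribed polyhedra. The comparison inequality is proved in Section 4 and applied to polyhedra in arbitrary position in Section 5. Section 6 discusses limitations and open questions.

## 2 PROBLEM FORMULATION

Let $\gamma_\Sigma$ denote the centered normal distribution with covariance matrix $\Sigma$. We write $\gamma=\gamma_I$ and denote its density by $\phi$, with the dimension understood from the context. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. A polyhedron has *size* at most $m$ if it can be written as $\{\mathbf x\mid \mathbf a_i^\top\mathbf x\le b_i,\ i=1,\dots,m\}$.

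Let $\mathscr E\subseteq\mathbb R^n$ be closed and convex, with $p=\gamma(\mathscr E)>0$. Given a polyhedron $\mathscr P$ with $\gamma(\mathscr P\cap\mathscr E)>0$, consider the estimator
$$Z=\gamma(\mathscr P)\,\mathbb 1_{\mathscr E}(\mathbf X),\qquad \mathbf X\sim\gamma(\,\cdot\mid\mathscr P).\tag{1}$$
This is the scheme of Ahn and Zheng (2023) with their sampler for $\mathscr P$ replaced by the exact conditional distribution that it imitates.

**Definition 1** The *coverage* of $\mathscr P$ is $\gamma(\mathscr P\cap\mathscr E)/\gamma(\mathscr E)$, and its *hit rate* is $\gamma(\mathscr P\cap\mathscr E)/\gamma(\mathscr P)$.

The relative bias of $Z$ is one minus the coverage, and $\mathsf E[Z^2]/\mathsf E[Z]^2$ is the reciprocal of the hit rate. Suppose that the sampling density is instead positive on $\mathscr P$ and at most $M\phi/\gamma(\mathscr P)$ there. The importance sampling estimator of $\gamma(\mathscr P\cap\mathscr E)$ then has second moment at least $\mathsf E[Z^2]/M$, so our lower bounds extend to such samplers up to the factor $M$.

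We use two standard results repeatedly. First, by Prékopa (1973), $t\mapsto\gamma((1-t)\mathscr A+t\mathscr B)$ is log-concave for convex sets $\mathscr A$ and $\mathscr B$, and so is the distribution function of a log-concave density. Second, let $W=\sum_i\lambda_i(\xi_i^2-1)$, where $\lambda_i\ge0$ and the $\xi_i$ are independent standard normal variables. Lemma 1 of Laurent and Massart (2000) states that, for $x>0$,
$$\mathsf P\big(W\le-2\|\boldsymbol\lambda\|\sqrt x\big)\le e^{-x},\qquad \mathsf P\big(W\ge2\|\boldsymbol\lambda\|\sqrt x+2x\max_i\lambda_i\big)\le e^{-x}.\tag{2}$$

## 3 CIRCUMSCRIBED POLYHEDRAL SURROGATES

If $\mathscr P\supseteq\mathscr E$, the estimator (1) is unbiased and has relative variance $\gamma(\mathscr P)/p-1$. The following theorem describes the size needed to reduce this quantity to $e^\tau-1$.

**Theorem 1** Let $n\ge2$, $0<p\le1/2$, and $\ell=\min\{\log(1/p),n\}$. There is an absolute constant $C$ for which the following hold.

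(a) If $4e^{-n}\le\tau\le\ell$, every closed convex set $\mathscr E\subseteq\mathbb R^n$ of probability $p$ is contained in a polyhedron $\mathscr P$ with $\gamma(\mathscr P)\le e^\tau p$ and size at most $(C\sqrt{n\ell}/\tau)^{(n-1)/2}$.

(b) If $0<\tau\le\ell/4$ and $\mathscr E$ is the centered ball of probability $p$, every polyhedron $\mathscr P\supseteq\mathscr E$ with $\gamma(\mathscr P)\le e^\tau p$ has size greater than $(\sqrt{n\ell}/(56\tau))^{(n-1)/2}$.

The choice $\tau=\log2$ corresponds to a hit rate of one half. It is allowed in both parts when $n\ge3$ and $p\le1/16$.

We use the main theorem of Naszódi et al. (2020). If a convex body $\mathscr K\subseteq\mathbb R^n$ has its centroid at the origin and $0<\varepsilon<1/2$, then some polytope with at most $C_0^n\varepsilon^{-(n-1)/2}$ vertices lies between $(1-\varepsilon)\mathscr K$ and $\mathscr K$, where $C_0$ is absolute.

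*Proof of Theorem 1.* (a) Let $\mathbf x^\star$ be the point of minimum norm in $\mathscr E$. Put $r=\|\mathbf x^\star\|$ and $\mathscr B=\{\mathbf x\mid\|\mathbf x\|^2\le r^2+8n\}$. We first show that every closed convex set $\mathscr C$ with point of minimum norm $\mathbf x^\star$ satisfies
$$\gamma(\mathscr C\setminus\mathscr B)\le e^{-n}\gamma(\mathscr C).\tag{3}$$
Let $\psi(\mathbf x)=(\|\mathbf x\|^2-r^2)/2$ on $\mathscr C$ and $\psi=\infty$ elsewhere. Convexity gives $\psi((\mathbf x+\mathbf x^\star)/2)\le\psi(\mathbf x)/2$, so $\int e^{-\psi/2}\le2^n\int e^{-\psi}$. Outside $\mathscr B$, we have $e^{-\psi}\le e^{-2n}e^{-\psi/2}$, and (3) follows.

Set $\mathscr E'=\mathscr E\cap\mathscr B$. Let $\mathbf x_0$ be its Santaló point, that is, the interior point for which the polar of $\mathscr E'-\mathbf x_0$ has its centroid at the origin (Schneider 2014). Apply the theorem of Naszódi et al. to this polar with $\varepsilon=\tau/(40\sqrt{n\ell})$, and take polars again. This gives a polyhedron $\mathscr P'$ of size at most $C_0^n\varepsilon^{-(n-1)/2}$ with
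$$\mathscr E'\subseteq\mathscr P'\subseteq\mathbf x_0+(1+2\varepsilon)(\mathscr E'-\mathbf x_0).$$

The function $g(\rho)=\log\gamma(\mathbf x_0+\rho(\mathscr E'-\mathbf x_0))$ is concave. For a standard normal vector $\mathbf X$, a change of variables gives
$$g'(1)=\mathsf E\big[n-\|\mathbf X\|^2+\mathbf x_0^\top\mathbf X\mid\mathbf X\in\mathscr E'\big].$$
We claim that $g'(1)\le10\sqrt{n\ell}$. On $\mathscr E'$, we have $\mathbf x_0^\top\mathbf x-\|\mathbf x\|^2\le(\|\mathbf x_0\|^2-\|\mathbf x\|^2)/2\le4n$, which proves the claim when $\ell=n$.

Now suppose that $\ell=\log(1/p)\le n$. Then $\gamma(\mathscr E')\ge p/2\ge e^{-2\ell}$ by (3), and $\|\mathbf x_0\|^2\le10n$ because $p\le e^{-r^2/2}$. If a random variable $W$ satisfies $\mathsf E[e^{\lambda W}]\le e^{v\lambda^2/2}$ for all $\lambda\ge0$, Jensen's inequality and optimization over $\lambda$ give $\mathsf E[W\mid\mathbf X\in\mathscr E']\le\sqrt{4v\ell}$. This applies to $n-\|\mathbf X\|^2$ with $v=2n$ and to $\mathbf x_0^\top\mathbf X$ with $v=10n$. Since $\sqrt8+\sqrt{40}<10$, the claim follows. By concavity, $\gamma(\mathscr P')\le e^{\tau/2}p$.

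It remains to undo the truncation. Let $\mathbf a^\top\mathbf x\le b$ be a constraint of $\mathscr P'$. The interiors of $\mathscr E$ and $\mathscr B$ intersect, so Corollary 16.4.1 of Rockafellar (1970) provides a decomposition $\mathbf a=\mathbf a'+\mathbf a''$ with
$$\sup_{\mathbf x\in\mathscr E}\mathbf a'^\top\mathbf x+\sup_{\mathbf x\in\mathscr B}\mathbf a''^\top\mathbf x\le b.$$
Replace the constraint by $\mathbf a'^\top\mathbf x\le\sup_{\mathbf y\in\mathscr E}\mathbf a'^\top\mathbf y$. The new constraint holds on $\mathscr E$ and implies the old one on $\mathscr B$.

Do this for every constraint, add $\mathbf x^{\star\top}\mathbf x\ge r^2$, and call the result $\mathscr P$. Then $\mathscr P\supseteq\mathscr E$, its point of minimum norm is $\mathbf x^\star$, and $\mathscr P\cap\mathscr B\subseteq\mathscr P'$. By (3),
$$\gamma(\mathscr P)\le\frac{e^{\tau/2}p}{1-e^{-n}}\le e^\tau p.$$
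The size of $\mathscr P$ is at most $C_0^n\varepsilon^{-(n-1)/2}+1$, which has the required form.

(b) The function $G(v)=\mathsf P(\log\|\mathbf X\|^2\le v)$ is log-concave, since its density is proportional to $\exp(nv/2-e^v/2)$. Define $v_0<v_1\le v_2$ by
$$G(v_0)=p,\qquad G(v_1)=e^{2\tau}p,\qquad G(v_2)=e^{-\ell/2},$$
and put $v_3=\log(n+4\sqrt n)$. Chebyshev's inequality gives $G(v_3)\ge7/8\ge e^{-\ell/4}$. For $0\le w\le2$, the Chernoff bound gives
$$G(\log n-w)\le e^{-n(w-1+e^{-w})/2}\le e^{-nw^2/8}.$$
Thus $v_2\ge\log n-2\sqrt{\ell/n}$, and $v_3-v_2\le7\sqrt{\ell/n}$. Comparing the slopes of $\log G$ on $[v_0,v_1]$ and $[v_2,v_3]$ yields
$$v_1-v_0\le\delta:=56\tau/\sqrt{n\ell}.$$

Consider a centered sphere with radius between $e^{v_0/2}$ and $e^{v_1/2}$. A constraint valid on $\mathscr E$ removes at most a cap of angular radius $\theta\le\pi/2$, where $\sin^2\theta\le1-e^{v_0-v_1}\le\delta$. The area of this cap is at most that of the hemisphere with the same base, so its normalized area is at most $\frac12\delta^{(n-1)/2}$. If $\mathscr P$ has size at most $\delta^{-(n-1)/2}$, it therefore contains at least half of each such sphere. Hence $\gamma(\mathscr P)\ge(1+e^{2\tau})p/2>e^\tau p$. □

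The ball in part (b) contains the origin. Its product with $[1,\infty)$ does not, and applying part (b) to each cross section gives the same lower bound for that set in $\mathbb R^{n+1}$.

## 4 A GAUSSIAN COMPARISON INEQUALITY FOR POLYHEDRA

The cap argument above depends on the inclusion $\mathscr E\subseteq\mathscr P$. To dispense with it, we examine how the probability of a polyhedron responds to a change of covariance. Throughout this section, the dimension is $d\ge2$.

**Definition 2** A symmetric matrix $S$ is *$\beta$-small on* the polyhedron $\{\mathbf y\mid\mathbf a_i^\top\mathbf y\le b_i,\ i=1,\dots,m\}$ if
$$|\mathbf u^\top S\mathbf u|\le\beta\|\mathbf u\|^2\quad\text{for all }i,j\text{ and all }\mathbf u\in\operatorname{span}(\mathbf a_i,\mathbf a_j).$$

This property does not involve the offsets $b_i$, and it can hold with $\beta$ far below $\|S\|$. The next lemma bounds the effect of a perturbation in the direction $S$ by the effect of a scalar perturbation. Its constants depend on neither $d$ nor $m$.

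**Lemma 1** Let $\mathscr P\subseteq\mathbb R^d$ be a polyhedron with $\mathbf 0\in\mathscr P$ and $U=\gamma(\mathscr P)>0$. Then $D:=\int_{\mathscr P}(d-\|\mathbf y\|^2)\,\mathrm d\gamma$ is nonnegative. If $S$ is $\beta$-small on $\mathscr P$, then
$$\left|\int_{\mathscr P}(\mathbf y^\top S\mathbf y-\operatorname{tr}S)\,\mathrm d\gamma\right|\le\frac{\beta(7D+2)}{U}.$$

*Proof of Lemma 1.* Discard redundant constraints and normalize the others, so that the facet $F_i$ has outer unit normal $\mathbf a_i$ and offset $b_i\ge0$. Call $F_i\cap F_j$ a ridge if it has dimension $d-2$. Let $g_i$ and $g_{ij}$ be the integrals of $\phi$ over $F_i$ and over this ridge, with respect to Hausdorff measure of the appropriate dimension.

For a ridge, let $\theta_{ij}\in(0,\pi)$ be the angle between $\mathbf a_i$ and $\mathbf a_j$. Within the hyperplane of $F_i$, the outer unit normal along the ridge is $\mathbf n_{ij}=(\mathbf a_j-\cos\theta_{ij}\,\mathbf a_i)/\sin\theta_{ij}$. Put
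$$\Gamma=\sum_ig_i,\qquad\Theta=\sum_{\text{ridges}}\theta_{ij}g_{ij}.$$

The divergence theorem within $F_i$ gives $\int_{F_i}\mathbf y\,\phi=b_ig_i\mathbf a_i-\sum_jg_{ij}\mathbf n_{ij}$. Applying the divergence theorem on $\mathscr P$ to the field $S\mathbf y\,\phi(\mathbf y)$, we obtain
$$\int_{\mathscr P}(\mathbf y^\top S\mathbf y-\operatorname{tr}S)\,\mathrm d\gamma=-\sum_ib_ig_i\,\mathbf a_i^\top S\mathbf a_i+\sum_{\text{ridges}}g_{ij}\big(\mathbf a_i^\top S\mathbf n_{ij}+\mathbf a_j^\top S\mathbf n_{ji}\big).\tag{4}$$
The decay of $\phi$ justifies both steps for unbounded polyhedra. Taking $S=I$ in this identity shows that $D=\sum_ib_ig_i\ge0$.

For a fixed ridge, let $\mathbf u(t)=\cos t\,\mathbf a_i+\sin t\,\mathbf n_{ij}$ and $w(t)=\mathbf u(t)^\top S\mathbf u'(t)$. Since $\mathbf u(\theta_{ij})=\mathbf a_j$ and $\mathbf u'(\theta_{ij})=-\mathbf n_{ji}$, the last parenthesis in (4) equals $w(0)-w(\theta_{ij})$. Moreover, $|w'|=|\mathbf u'^\top S\mathbf u'-\mathbf u^\top S\mathbf u|\le2\beta$. Therefore,
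$$\left|\int_{\mathscr P}(\mathbf y^\top S\mathbf y-\operatorname{tr}S)\,\mathrm d\gamma\right|\le\beta D+2\beta\Theta.\tag{5}$$

To bound $\Theta$, let $N_t(\mathscr P)$ be the set of points within distance $t$ of $\mathscr P$. Partition it according to the face whose relative interior contains the nearest point of $\mathscr P$. As $t\downarrow0$:

- the facet $F_i$ contributes $g_i\int_0^te^{-b_iv-v^2/2}\,\mathrm dv$;
- a ridge contributes $g_{ij}\theta_{ij}t^2/2+O(t^3)$;
- the faces of lower dimension contribute $O(t^3)$.

Hence
$$\gamma(N_t(\mathscr P))=U+\Gamma t+(\Theta-D)t^2/2+O(t^3).$$
This function is log-concave in $t\ge0$, which forces
$$\Theta\le D+\Gamma^2/U.\tag{6}$$

Finally, we bound $\Gamma$ by an argument of Nazarov (2003). The outward prisms over the facets have disjoint interiors, and $\int_0^\infty e^{-bv-v^2/2}\,\mathrm dv\ge1/(1+b)$ for $b\ge0$. Thus $\sum_ig_i/(1+b_i)\le1$. The Cauchy–Schwarz inequality gives $\Gamma^2\le\Gamma+D$, and so $\Gamma^2\le1+2D$. Substituting this and (6) into (5), and using $U\le1$, completes the proof. □

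Integrating this bound shows that a covariance matrix that is almost scalar on the planes of Definition 2 can be replaced by a slightly smaller scalar matrix.

**Proposition 1** Let $0<q\le1$ and $0\le\eta\le q^2/10$. Let $\mathscr P\subseteq\mathbb R^d$ be a polyhedron containing the origin, and let $\Sigma$ be positive definite. If $\Sigma-I$ is $\eta$-small on $\mathscr P$ and $\gamma_\Sigma(\mathscr P)\ge q$, then
$$\gamma_{e^{-28\eta/q}I}(\mathscr P)\ge q/2.$$

*Proof of Proposition 1.* Put $\Lambda=28\eta/q$. For $t\in[0,1]$, define
$$M_t=(1-t)\Sigma+tI,\qquad\Sigma_t=e^{-\Lambda t}M_t,\qquad\mathscr P_t=\Sigma_t^{-1/2}\mathscr P.$$
Let $U(t)=\gamma_{\Sigma_t}(\mathscr P)=\gamma(\mathscr P_t)$, and let $D(t)$ be the quantity $D$ of Lemma 1 for $\mathscr P_t$. Differentiating the normal density gives
$$2U'(t)=\Lambda D(t)+\int_{\mathscr P_t}(\mathbf y^\top S_t\mathbf y-\operatorname{tr}S_t)\,\mathrm d\gamma,\qquad S_t=M_t^{-1/2}(I-\Sigma)M_t^{-1/2}.$$

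The normals of $\mathscr P_t$ are $M_t^{1/2}\mathbf a_i$. If $\mathbf v=M_t^{1/2}\mathbf u$ with $\mathbf u\in\operatorname{span}(\mathbf a_i,\mathbf a_j)$, then $|\mathbf v^\top S_t\mathbf v|\le\eta\|\mathbf u\|^2$ and $\|\mathbf v\|^2\ge(1-\eta)\|\mathbf u\|^2$. Hence $S_t$ is $2\eta$-small on $\mathscr P_t$. As long as $U(t)\ge q/2$, Lemma 1 yields
$$2U'(t)\ge\Lambda D(t)-\frac{4\eta}{q}\big(7D(t)+2\big)=-\frac{8\eta}{q},$$
so $U'(t)\ge-2q/5$. Since $U(0)\ge q$, the function $U$ cannot fall to $q/2$ on $[0,1]$. □

## 5 POLYHEDRAL SURROGATES IN ARBITRARY POSITION

We now allow the polyhedron to cut into the target set and state the main result.

**Theorem 2** There is an absolute constant $c>0$ with the following property. Whenever $e^{-cn}\le p\le c$, there is a closed convex set $\mathscr E\subseteq\mathbb R^n$ with $\mathbf 0\notin\mathscr E$ and $\gamma(\mathscr E)=p$ such that every polyhedron $\mathscr P$ of size at most $e^{cn}$ satisfies
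$$\gamma(\mathscr P\cap\mathscr E)\ge\tfrac23\,p\quad\Longrightarrow\quad\gamma(\mathscr P)\ge p^{1-c}.$$
In particular, if the coverage of $\mathscr P$ is at least $2/3$, then its hit rate is at most $p^c$, and the estimator (1) has relative variance at least $p^{-c}-1$.

This does not conflict with the guarantee of Ahn and Zheng (2023), in which the dimension is fixed. We first treat a single ellipsoid and then assemble many ellipsoids into one convex set.

### 5.1 A Single Ellipsoid

For a symmetric $d\times d$ matrix $B$ with $\operatorname{tr}B=0$ and $\|B\|\le1/4$, define
$$\mathscr K(B,\sigma)=\{\mathbf y\in\mathbb R^d\mid\mathbf y^\top(I+B)\mathbf y\le d-\sigma\sqrt d\}.$$

**Lemma 2** (a) If $\mathscr A\subseteq\mathbb R^d$ is measurable, $v\ge0$, and $\gamma_{e^{-v}I}(\mathscr A)\ge u>0$, then
$$\gamma(\mathscr A)\ge\frac u2\exp\left(-\frac{dv^2}{4}-v\sqrt{d/u}\right).$$

(b) If $1\le\sigma\le\sqrt d/2$, then $e^{-15\sigma^2}\le\gamma(\mathscr K(B,\sigma))\le e^{-\sigma^2/5}$.

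*Proof of Lemma 2.* (a) Let $\boldsymbol\xi$ be standard normal. At the point $e^{-v/2}\boldsymbol\xi$, the logarithm of $\mathrm d\gamma/\mathrm d\gamma_{e^{-v}I}$ equals $-dv/2+(1-e^{-v})\|\boldsymbol\xi\|^2/2$. By Chebyshev's inequality, $\|\boldsymbol\xi\|^2\ge d-2\sqrt{d/u}$ except with probability at most $u/2$. The claim follows from $v-v^2/2\le1-e^{-v}\le v$.

(b) Since $\operatorname{tr}(I+B)^2\le17d/16$, the upper bound follows from (2). Chebyshev's inequality gives $\boldsymbol\xi^\top(I+B)\boldsymbol\xi\le d+3\sqrt d$ with probability at least $1/2$. For $v=5\sigma/\sqrt d$, we have $e^{-v}(d+3\sqrt d)\le d-\sigma\sqrt d$. Part (a) with $u=1/2$ now gives the lower bound. □

The next lemma is the central step. The normal distribution conditioned on $\mathscr K(B,\sigma)$ resembles a normal distribution whose covariance is both shrunk and distorted, and each effect accounts for part of the rarity. A polyhedron on which $B$ is small can reproduce only the shrinking.

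**Lemma 3** For every $\alpha\in(0,1)$, there exist $\beta\in(0,1/10]$ and $\sigma_0\ge2$ with the following property. Suppose that
$$\operatorname{tr}B=0,\qquad\|B\|\le1/4,\qquad\operatorname{tr}B^2\ge\alpha d,\qquad\sigma_0\le\sigma\le\beta\sqrt d,$$
and let $\mathscr K=\mathscr K(B,\sigma)$. If $B$ is $\beta$-small on a polyhedron $\mathscr P$ and $\gamma(\mathscr P\cap\mathscr K)\ge\frac35\gamma(\mathscr K)$, then
$$\gamma(\mathscr P)\ge e^{\alpha\sigma^2/32}\gamma(\mathscr K).$$

*Proof of Lemma 3.* We take $\beta$ sufficiently small and $\sigma_0$ sufficiently large. The constants $c_1,C_1,C_2,w_0,q$ below are absolute.

*Step 1: exponential tilting.* Let $Q=I+B$, with eigenvalues $\lambda_i\in[3/4,5/4]$. Put $R=d-\sigma\sqrt d$ and $V(\mathbf y)=\mathbf y^\top Q\mathbf y$. Choose $\kappa>0$ so that $\sum_i\lambda_i/(1+\kappa\lambda_i)=R$. Since $\sum_i\lambda_i=d$, this equation is equivalent to $\sum_i\kappa\lambda_i^2/(1+\kappa\lambda_i)=\sigma\sqrt d$. It follows that
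$$\sigma/2\le\kappa\sqrt d\le3\sigma,\qquad\kappa\le3\beta.\tag{7}$$

Let $\Sigma=(I+\kappa Q)^{-1}$. Under $\gamma_\Sigma$, the variable $V$ is a sum of independent squared standard normal variables with coefficients in $[1/2,5/4]$. Its mean is $R$, and its variance lies in $[d/2,4d]$. A change of measure gives $\gamma(\mathscr K)=e^{-J}H$, where
$$H=\int_{\{V\le R\}}e^{-\kappa(R-V)/2}\,\mathrm d\gamma_\Sigma\le1,\qquad J=\frac12\sum_i\left(\log(1+\kappa\lambda_i)-\frac{\kappa\lambda_i}{1+\kappa\lambda_i}\right).$$
We have $\log(1+x)-x/(1+x)\ge x^2/(2(1+x)^2)$ for $x\ge0$, and $\sum_i\lambda_i^2\ge(1+\alpha)d$. Therefore,
$$\log\gamma(\mathscr K)\le-\frac{(1+\alpha)\kappa^2d}{4(1+4\beta)^2}.\tag{8}$$

We also need a lower bound on $H$. Since $\kappa\sqrt d\ge1$, the normal approximation to $\gamma_\Sigma(R-1/\kappa\le V\le R)$ is at least an absolute multiple of $1/(\kappa\sqrt d)$. By the Berry–Esseen theorem, its error is at most an absolute multiple of $1/\sqrt d$. For small $\beta$, (7) thus implies
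$$H\ge c_1/(\kappa\sqrt d).\tag{9}$$

*Step 2: a slight dilation of $\mathscr P$ has constant tilted probability.* The distribution $\mu=\gamma(\,\cdot\mid\mathscr K)$ is symmetric, and $\mu(\mathscr P)>1/2$. Hence $\mathscr P$ meets $-\mathscr P$, and convexity gives $\mathbf 0\in\mathscr P$.

Write $\mathbf y=\sqrt\chi\,\Sigma^{1/2}\boldsymbol\vartheta$ with $\|\boldsymbol\vartheta\|=1$. Under $\gamma_\Sigma$, the direction $\boldsymbol\vartheta$ is uniform and independent of $\chi$, which is chi-squared with $d$ degrees of freedom. Given $\boldsymbol\vartheta$, the variable $V$ equals $\chi$ times a number that is at least $1/2$. Its conditional density is therefore at most an absolute multiple of $1/\sqrt d$.

The density of $\mu$ with respect to $\gamma_\Sigma$ is $e^{-\kappa(R-V)/2}\mathbb 1_{\{V\le R\}}/H$. By (9), the pair $(\boldsymbol\vartheta,w)$ with $w=\kappa(R-V)$ thus has density at most $C_1e^{-w/2}$ under $\mu$. The reference measure here is the uniform distribution times Lebesgue measure on $[0,\infty)$.

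Choose $w_0>0$ with $2C_1e^{-w_0/2}\le1/10$, and put $R'=R-w_0/\kappa$. Let $\Omega$ be the set of directions $\boldsymbol\vartheta$ whose ray contains a point of $\mathscr P$ with $V\ge R'$. Then $\mu(\boldsymbol\vartheta\in\Omega)\ge3/5-1/10=1/2$. Consequently, $\Omega$ has uniform measure at least $2q$, where $q=1/(8C_1)$.

Since $\mathbf 0\in\mathscr P$, the dilation $\rho\mathscr P$ contains every point with $\boldsymbol\vartheta\in\Omega$ and $V\le\rho^2R'$. For $\sigma_0\ge2w_0$, we have $R'\ge R-\sqrt d\ge d/2$. Taking $\rho^2=e^{C_2/\sqrt d}$ gives $\rho^2R'\ge R+(C_2/2-1)\sqrt d$. For a large enough $C_2$, Chebyshev's inequality gives $\gamma_\Sigma(V>\rho^2R')\le q$. Hence
$$\gamma_\Sigma(\rho\mathscr P)\ge q.\tag{10}$$

*Step 3: removing the distortion.* With $\kappa'=\kappa/(1+\kappa)$, we have
$$(1+\kappa)\Sigma=(I+\kappa'B)^{-1}=I-\kappa'B+\kappa'^2B^2(I+\kappa'B)^{-1}.$$
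The last term has norm at most $\kappa^2/12\le\beta\kappa$. Thus $(1+\kappa)\Sigma-I$ is $2\beta\kappa$-small on $\mathscr P$ and on its dilations. For small $\beta$, (10) allows us to apply Proposition 1 to the covariance $(1+\kappa)\Sigma$ and the polyhedron $\rho\sqrt{1+\kappa}\,\mathscr P$. We obtain $\gamma_{e^{-v}I}(\mathscr P)\ge q/2$, where
$$v=\log(1+\kappa)+\frac{56\beta\kappa}{q}+\frac{C_2}{\sqrt d}\le\kappa\left(1+\frac{56\beta}{q}+\frac{2C_2}{\sigma_0}\right).$$
Lemma 2(a) and (8) now yield
$$\log\frac{\gamma(\mathscr P)}{\gamma(\mathscr K)}\ge\frac{\kappa^2d}{4}\left[\frac{1+\alpha}{(1+4\beta)^2}-\left(1+\frac{56\beta}{q}+\frac{2C_2}{\sigma_0}\right)^2\right]-v\sqrt{2d/q}-\log\frac4q.$$
Choose $\beta$ and $\sigma_0$ so that the bracket is at least $3\alpha/4$ and $v\le2\kappa$. Since $\kappa\sqrt d\ge\sigma_0/2$, increasing $\sigma_0$ makes the two subtracted terms sum to at most $\alpha\kappa^2d/16$. The right-hand side is then at least $\alpha\kappa^2d/8\ge\alpha\sigma^2/32$. □

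### 5.2 A Convex Set with Rotating Cross Sections

We need a linear family of matrices with as many parameters as the dimension, up to a constant, and with spectra that are uniformly spread out. A standard random construction provides one.

**Lemma 4** For every $k\ge16$, there is a linear map $A$ from $\mathbb R^k$ to the symmetric $2k\times2k$ matrices such that, for all $\mathbf z$,
$$\operatorname{tr}A(\mathbf z)=0,\qquad\|A(\mathbf z)\|\le\|\mathbf z\|,\qquad\operatorname{tr}A(\mathbf z)^2\ge k\|\mathbf z\|^2/648.$$

*Proof of Lemma 4.* Let $G(\mathbf z)=\sum_iz_iG_i$, where the $k\times k$ matrices $G_i$ have independent standard normal entries. Compare the process $\mathbf u^\top G(\mathbf z)\mathbf v$, indexed by three unit vectors, with $\sqrt3(\mathbf g_1^\top\mathbf z+\mathbf g_2^\top\mathbf u+\mathbf g_3^\top\mathbf v)$, where the $\mathbf g_i$ are independent standard normal vectors. The Sudakov–Fernique inequality bounds its expected supremum by $3\sqrt{3k}\le6\sqrt k$. With probability at least $2/3$, we therefore have $\|G(\mathbf z)\|\le18\sqrt k\|\mathbf z\|$ for all $\mathbf z$.

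The map $\mathbf z\mapsto G(\mathbf z)$ is a $k^2\times k$ Gaussian matrix. Its least singular value is at least $k-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Taking $t=k/4$ shows that, with probability at least $1-e^{-8}$, the Frobenius norm of $G(\mathbf z)$ is at least $k\|\mathbf z\|/2$ for all $\mathbf z$. Fix a realization with both properties and set
$$A(\mathbf z)=\frac1{18\sqrt k}\begin{pmatrix}0&G(\mathbf z)\\G(\mathbf z)^\top&0\end{pmatrix}.\qquad\square$$

*Proof of Theorem 2.* By taking $c$ small, we may assume that $n$ is large. Let $k=\lfloor(n-1)/3\rfloor\ge n/4$ and $d=2k$. Write $\mathbf x=(\mathbf w,\mathbf z,\mathbf y)\in\mathbb R^{n-3k}\times\mathbb R^k\times\mathbb R^d$. Take $\beta$ and $\sigma_0$ from Lemma 3 with $\alpha=10^{-7}$. Fix $s_0\ge2\sigma_0$ with $e^{\alpha s_0^2/256}\ge7$, and let $s\in[s_0,\beta\sqrt k/32]$.

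*Step 1: the target set.* With $A$ as in Lemma 4, define
$$B(\mathbf z)=\frac{A(\mathbf z)}{48\sqrt k},\qquad f(\mathbf z,\mathbf y)=\mathbf y^\top(I+B(\mathbf z))\mathbf y+\frac{\|\mathbf z\|^2}{32},$$
and
$$\mathscr E=\left\{\mathbf x\ \middle|\ w_1\ge1,\ \|\mathbf z\|^2\le128k,\ f(\mathbf z,\mathbf y)\le d+\frac k{32}-s\sqrt d\right\}.$$
This set is closed and excludes the origin. If $\|\mathbf z\|^2\le128k$, then $\|B(\mathbf z)\|\le1/4$, so $f\ge\frac34\|\mathbf y\|^2$. Hence $\mathscr E$ lies in the convex region $\{\|\mathbf z\|^2\le128k,\ \|\mathbf y\|^2\le9k\}$. On this region, the second derivative of $f$ in a direction $(\mathbf z',\mathbf y')$ is
$$2\mathbf y'^\top(I+B(\mathbf z))\mathbf y'+4\mathbf y'^\top B(\mathbf z')\mathbf y+\frac{\|\mathbf z'\|^2}{16}\ \ge\ \frac32\|\mathbf y'\|^2-\frac14\|\mathbf y'\|\|\mathbf z'\|+\frac{\|\mathbf z'\|^2}{16}\ \ge\ 0.$$
Thus $\mathscr E$ is convex. For $w_1\ge1$ and $\|\mathbf z\|^2\le128k$, its cross section at $(\mathbf w,\mathbf z)$ is
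$$\mathscr E_{\mathbf w,\mathbf z}=\mathscr K(B(\mathbf z),\sigma(\mathbf z)),\qquad\sigma(\mathbf z)=s+\frac{\|\mathbf z\|^2-k}{32\sqrt d}.$$

*Step 2: its probability.* Regard $(\mathbf w,\mathbf z)$ as standard normal, and let $\mathscr G_1$ be the event $|\sigma(\mathbf z)-s|\le s/2$. Equivalently, $|\|\mathbf z\|^2-k|\le16s\sqrt d$. Since $16s\sqrt d\le k/2$, (2) gives
$$\mathsf P(\mathscr G_1^c)\le2\exp\left(-\frac{(16s\sqrt d)^2}{8k}\right)=2e^{-64s^2}.\tag{11}$$
On $\mathscr G_1$, we have $k/2\le\|\mathbf z\|^2\le3k/2$, and therefore
$$\|B(\mathbf z)\|\le1/4,\qquad\operatorname{tr}B(\mathbf z)^2\ge\alpha d,\qquad\sigma_0\le s/2\le\sigma(\mathbf z)\le3s/2\le\beta\sqrt d.\tag{12}$$
Lemma 2(b), (11), and $0.15\le\mathsf P(w_1\ge1)\le1/3$ imply
$$e^{-35s^2}\le\gamma(\mathscr E)\le e^{-s^2/20}.\tag{13}$$
The level sets of the polynomial $f$ have measure zero, so $\gamma(\mathscr E)$ is continuous in $s$. By (13), it takes every value between $e^{-\beta^2k/20480}$ and $e^{-35s_0^2}$. For small $c$, we can thus choose $s$ so that $\gamma(\mathscr E)=p$.

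*Step 3: $B(\mathbf z)$ is usually small on the cross sections of $\mathscr P$.* Let $\mathscr P$ be given by $m\le e^{\beta^2k/32}$ constraints. Denote the $\mathbf y$-components of their normals by $\mathbf a_1,\dots,\mathbf a_m\in\mathbb R^d$. Every cross section $\mathscr P_{\mathbf w,\mathbf z}$ is a polyhedron with these same normals.

Choose an orthonormal basis of each $\operatorname{span}(\mathbf a_i,\mathbf a_j)$. For basis vectors $\mathbf u$ and $\mathbf u'$, the function $\mathbf z\mapsto\mathbf u^\top B(\mathbf z)\mathbf u'$ is linear with norm at most $1/\sqrt k$. It is therefore a centered normal variable with variance at most $1/k$. Let $\mathscr G_2$ be the event that these variables, of which there are at most $3m^2$, all have absolute value at most $\beta/2$. Then
$$\mathsf P(\mathscr G_2^c)\le6m^2e^{-\beta^2k/8}\le6e^{-\beta^2k/16}\le6e^{-64s^2}.\tag{14}$$
On $\mathscr G_2$, the matrix $B(\mathbf z)$ is $\beta$-small on $\mathscr P_{\mathbf w,\mathbf z}$.

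*Step 4: integration over the cross sections.* Suppose that $\gamma(\mathscr P\cap\mathscr E)\ge2p/3$. Put
$$Y=\gamma(\mathscr E_{\mathbf w,\mathbf z}),\qquad Y'=\gamma(\mathscr P_{\mathbf w,\mathbf z}\cap\mathscr E_{\mathbf w,\mathbf z}),\qquad\mathscr G_3=\{Y'\ge3Y/5>0\}.$$
Since $Y'\le Y$ and $\mathsf E[Y]=p$, we have $\frac23p\le\frac35p+\frac25\mathsf E[Y\mathbb 1_{\mathscr G_3}]$. Thus $\mathsf E[Y\mathbb 1_{\mathscr G_3}]\ge p/6$. Let $\mathscr G=\mathscr G_1\cap\mathscr G_2\cap\mathscr G_3$. By $Y\le1$, (11), (13), and (14),
$$\mathsf E[Y\mathbb 1_{\mathscr G}]\ge p/6-8e^{-64s^2}\ge p/7.$$
On $\mathscr G$, (12) and Lemma 3 give $\gamma(\mathscr P_{\mathbf w,\mathbf z})\ge e^{\alpha s^2/128}Y$. Taking expectations and using (13) once more, we conclude that
$$\gamma(\mathscr P)\ge\tfrac17e^{\alpha s^2/128}p\ge e^{\alpha s^2/256}p\ge p^{1-\alpha/8960}.$$
The theorem follows for any sufficiently small absolute constant $c$. □

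Fixing $p$ gives a lower bound for the approximation problem of De et al. (2023).

**Corollary 1** There are absolute constants $c,\varepsilon_0>0$ with the following property. For every sufficiently large $n$, there is a convex set $\mathscr E\subseteq\mathbb R^n$ such that $\gamma(\mathscr E\,\triangle\,\mathscr P)>\varepsilon_0$ for every intersection $\mathscr P$ of at most $e^{cn}$ halfspaces.

*Proof of Corollary 1.* Take $c$ from Theorem 2, fix $p\le c$ with $p^{-c}\ge2$, and put $\varepsilon_0=p/3$. For large $n$, let $\mathscr E$ be the set given by that theorem. If $\gamma(\mathscr E\,\triangle\,\mathscr P)\le\varepsilon_0$, then $\mathscr P$ has coverage at least $2/3$ and $\gamma(\mathscr P)\le4p/3<p^{1-c}$. This contradicts Theorem 2. □

Together with the upper bound $(n/\varepsilon)^{O(n)}$, this places the logarithm of the worst-case number of halfspaces between the orders $n$ and $n\log n$ for every fixed error $\varepsilon\le\varepsilon_0$.

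## 6 CONCLUSION

We have quantified the size of polyhedral surrogates for convex Gaussian rare-event sets. In fixed dimension, a number of constraints that is bounded independently of the rarity and of the set suffices for half of the samples to hit the target. In high dimension, exponentially many constraints can be necessary even when a relative bias of one third is accepted. The obstruction already appears for a cubic perturbation of an ellipsoid.

The results have limitations that suggest further work. Theorem 1(a) is an existence result and does not account for the cost of constructing the polyhedron, sampling from it, or computing its probability. The constant in Theorem 2 is very small, so that theorem describes an order of growth and gives no useful numerical bound in a few hundred dimensions. Our bounds for polyhedra in arbitrary position also differ by a factor $\log n$ in the exponent. Finally, it would be interesting to know whether the same obstruction applies to mixtures over many polyhedra or to surrogates with convex quadratic constraints.
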